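# Relative perturbations suffice: smoothed polynomial algorithms for multicriteria combinatorial problems with a pseudopolynomial exact version

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider combinatorial problems with a fixed number of linear, Σ-MINMAX or Σ-MINMIN criteria, and assume that a feasible solution of prescribed integer weight can be found in pseudopolynomial time. The weights have arbitrary magnitudes, and each carries an independent random error which is small relative to that weight. Such errors may leave the Pareto set exponentially large. We prove that, in the real-number model, the best solution for any monotone preference chosen in advance can nevertheless be found exactly, in polynomial time with high probability. The same holds for the $k$ best efficient solutions, with $k$ fixed. For positive linear criteria it also holds for their stability and accuracy radii, and for their stability and accuracy functions at arguments chosen in advance. With high probability, $N$ points of the Pareto front (or all, if there are fewer) can be generated in time polynomial in $N$ and the input size. The pseudopolynomial assumption is necessary up to randomization, and the problem is NP-hard if the preference may depend on the errors.

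**Keywords:** multicriteria combinatorial optimization, smoothed analysis, relative perturbations, stability and accuracy functions, $k$-best solutions.

## 1. Introduction

The weights in an optimization model are usually known up to a percentage of their values. The accuracy function and the accuracy radius of an efficient solution describe the effect of such relative errors, while the stability function and radius concern absolute errors. Libura and Nikulin (2004, 2006) expressed these quantities as extrema over all feasible solutions. They noted that their formulae give no efficient method of calculation, and suggested an approach through $k$-best solutions. For a single linear criterion, polynomial methods for the stability radius are known when the problem itself is polynomial (Chakravarti and Wagelmans, 1998). With two criteria, it is already NP-hard to decide whether a path problem has more than two nondominated vectors (Bökler et al., 2017).

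Smoothed analysis (Spielman and Teng, 2004) asks whether such hardness survives random errors in the data. Beier and Vöcking (2006) proved that a linear binary problem has polynomial smoothed complexity exactly when it has a randomized pseudopolynomial algorithm. For a fixed number of linear criteria the smoothed size of the Pareto front is polynomial (Röglin and Teng, 2009, Moitra and O'Donnell, 2012), even if zero weights are not perturbed (Brunsch and Röglin, 2015). Nonlinear preferences can then be handled by listing the front (Ackermann et al., 2007). Friedlander (2026) bounded the smoothed stability radius for one criterion under additive Gaussian noise.

These results measure the noise on a scale common to all perturbed weights of a criterion. Applied to relative errors, the complexity bounds are polynomial in the ratio of the largest weight to the smallest, and so are only pseudopolynomial. Relative perturbations were suggested already by Spielman and Teng (2004), but listing the front cannot give polynomial time for them: the front may stay exponential even with errors of 50% (Example 6.1).

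We show that relative errors are enough. Suppose that the number of criteria is fixed and that the exact version of the problem is pseudopolynomial. Then the following can be calculated in time that does not depend on the size of the front.

1. The $k$ best efficient solutions, for fixed $k$ and any monotone preference independent of the errors (Theorem 3.1). The case $k=1$ includes the knapsack problem, as well as spanning trees and acyclic paths with a fixed number of budgets.
2. For positive linear criteria, the exact radii of these solutions and the exact values of their stability and accuracy functions at given arguments (Theorem 4.1).
3. Any requested number $N$ of points of the front, with small probability of falling short and with polynomial dependence on $N$ (Theorem 5.1).

The main idea is to round the weights differently for different solutions. The precision used for a solution is set, in each criterion separately, by its distance from the solutions already seen.

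Several ingredients come from earlier work. Rounding followed by calls to the exact version is due to Papadimitriou and Yannakakis (2000). Our threshold arguments descend from the isolating lemma (Mulmuley et al., 1987) and from the gap lemmas and adaptive rounding of Beier and Vöcking (2006). Refining a relaxation around its current optimum is a familiar device (see e.g. Boland et al., 2017), as is dominance between grid boxes (Laumanns et al., 2002).

Section 2 gives a deterministic procedure and a condition for it to stop quickly. Section 3 shows that random relative errors supply this condition. Section 4 treats the stability and accuracy functions, and Section 5 the generation of many efficient solutions. The examples of Section 6 show why the assumptions are needed.

## 2. An exact procedure and its certificates

Let $E$ be a set of $n$ elements, $T\subseteq 2^E$ a non-empty family of feasible solutions, and $C=\{c_i(e)\}$ a real $m\times n$ matrix. The number $m$ is fixed, and the degrees of all polynomials may depend on it. For $t,t'\subseteq E$ put $c_i(t)=\sum_{e\in t}c_i(e)$, and let $t\otimes t'$ denote the symmetric difference.

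We minimize $f(t)=(f_1(t),\dots,f_m(t))$. Here $f_i(t)$ is the sum of the $\min\{|t|,k_i\}$ largest (Σ-MINMAX) or smallest (Σ-MINMIN) weights $c_i(e)$, $e\in t$. For $k_i=n$ we get the linear criterion $f_i(t)=c_i(t)$. The *front* is the set of componentwise minimal vectors $f(t)$, $t\in T$, and the solutions attaining them are *efficient*.

A *preference* is a Borel linear order $\preceq$ on $\mathbf R^m$ such that $y\le y'$ implies $y\preceq y'$. A solution with the $\preceq$-least vector is called *optimal*. It is necessarily efficient. Every nondecreasing Borel function $U:\mathbf R^m\to[-\infty,\infty]$ defines a preference when ties are broken lexicographically. For example, minimizing $f_m$ under budgets $f_i\le b_i$, $i<m$, corresponds to $U(y)=y_m$ within the budgets and $U(y)=\infty$ outside them. No convexity or continuity is required.

Throughout, $T$ has a description of size polynomial in $n$ and satisfies the following condition.

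**(E)** *Given integers $a(e)$, $e\in E$, and $z$, one can find $t\in T$ with $\sum_{e\in t}a(e)=z$, or decide that none exists, in time polynomial in $n$ and $M=\max|a(e)|$.*

Condition (E) holds for $T=2^E$ and for paths in acyclic digraphs, by dynamic programming, and for spanning trees (Barahona and Pulleyblank, 1987). For perfect matchings it holds with a randomized algorithm (Mulmuley et al., 1987). In that case our algorithms inherit an arbitrarily small probability of error.

Any fixed number of equations can be merged into one, using powers of $2nM+1$ as multipliers. Forcing some elements in and others out takes one equation with coefficients $0,\pm1$. We count operations on real numbers, and comparisons under $\preceq$, at unit cost.

In the rest of this section the criteria are linear. For $t\subseteq E$ and a non-empty family $R\subseteq2^E$ define the vector $\sigma(t,R)$ by

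$$\sigma_i(t,R)=\min_{r\in R}\ \max\{|c_i(e)|:\ e\in t\otimes r\},$$

where $\max\emptyset=0$. The minimizing $r$ may depend on $i$. Let $y^*$ be the optimal vector and let $0<\rho\le1$. We call $R$ a *$\rho$-certificate* if

$$y^*\preceq f(t)-\rho\,\sigma(t,R)\qquad\text{for all }t\in T. \tag{1}$$

Members of $R$ need not be feasible. A $\rho$-certificate is also a certificate for every smaller $\rho$. As with the accuracy radius, the advantage granted to $t$ in (1) is proportional to weights in a symmetric difference.

The procedure below does not know $R$. It maintains its own non-empty set $Q\subseteq T$.

For each $i$, sort $E$ by nonincreasing $|c_i(e)|$, and write subsets of $E$ as binary words in this order. The *$i$-exit* of $t\notin Q$ is the shortest prefix of its word which is not a prefix of any word of $Q$. There are at most $n|Q|$ possible $i$-exits. The element in the last position of the $i$-exit of $t$ has absolute weight $\sigma_i(t,Q)$.

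Define $g_i(t)$ as $c_i(t)$ with every weight after the $i$-exit rounded down to a multiple of $\rho\sigma_i(t,Q)/n$. If $\sigma_i(t,Q)=0$, in particular if $t\in Q$, put $g_i(t)=c_i(t)$. Thus

$$f_i(t)-\rho\,\sigma_i(t,Q)\le g_i(t)\le f_i(t), \tag{2}$$

and the first inequality is strict when $\sigma_i(t,Q)>0$.

**Procedure $\mathcal A(\rho)$.** Start with $Q$ consisting of any one feasible solution. In each round, find $t\in T$ with the $\preceq$-least vector $g(t)$. If $g(t)=f(t)$, return $t$. Otherwise add $t$ to $Q$.

THEOREM 2.1 *Let the criteria be linear and let (E) hold. A round of $\mathcal A(\rho)$ takes time polynomial in $n$, $|Q|$ and $1/\rho$, and any returned solution is optimal. If a $\rho$-certificate $R$ exists, the procedure stops within $mn|R|+1$ rounds.*

*Proof.* The $m$ exits divide $T\setminus Q$ into at most $(n|Q|)^m$ classes, each described by forcing some elements in or out. Within a class, each $g_i(t)$ is an affine function of an integer linear form with coefficients of absolute value at most $n/\rho+1$. So (E) yields all attainable vectors $g(t)$, with a solution for each, in polynomial time.

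If $t$ is returned, then $f(t)=g(t)\preceq g(t')\preceq f(t')$ for all $t'\in T$.

Suppose now that $t$ is added to $Q$. Then $g(t)\preceq y^*$ and $\sigma(t,Q)\ne0$. If we had $\sigma(t,Q)\le\sigma(t,R)$, then (2) would give

$$f(t)-\rho\,\sigma(t,R)\prec g(t)\preceq y^*,$$

contrary to (1). Hence $\sigma_i(t,R)<\sigma_i(t,Q)$ for some $i$. This means that some $r\in R$ agrees with $t$ on all elements with $|c_i(e)|\ge\sigma_i(t,Q)$. In particular, the $i$-exit of $t$ is a prefix of the word of $r$.

Once $t$ is added, this prefix is never an $i$-exit again. The words of $R$ have at most $n|R|$ non-empty prefixes for each $i$. Therefore at most $mn|R|$ solutions are added. ■

The first consequence concerns instances that are stable in the sense of Bilu and Linial (2012).

COROLLARY 2.1 *Let the criteria be linear and let (E) hold. Suppose that a solution $t^*$ stays optimal whenever each weight changes by at most $\delta$ times its absolute value, where $0<\delta\le1$. Then $\mathcal A(\delta)$ finds an optimal solution in time polynomial in $n$ and $1/\delta$.*

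*Proof.* We check that $R=\{\emptyset,t^*\}$ is a $\delta$-certificate. Fix $t\in T$ and a row with $\sigma_i=\sigma_i(t,R)>0$. There are $a\in t$ and $b\in t\otimes t^*$, both of absolute weight at least $\sigma_i$. If one of them lies in $t\setminus t^*$, lower its weight by $\delta\sigma_i$. Otherwise $a\in t\cap t^*$ and $b\in t^*\setminus t$, and we lower $c_i(a)$ and raise $c_i(b)$ by $\delta\sigma_i$. Doing this in every such row preserves $f(t^*)$ and lowers $f(t)$ by $\delta\sigma(t,R)$. Since $t^*$ stays optimal, (1) follows. ■

## 3. Best efficient solutions under random relative perturbations

Let $\phi\ge1$. We call $C$ *$\phi$-random* if its entries are independent and there are deterministic *scales* $w_i(e)\ge0$ with the following properties:

- $|c_i(e)|\le w_i(e)$;
- if $w_i(e)>0$, then $c_i(e)$ has a density bounded by $\phi/w_i(e)$.

The scales are arbitrary. The basic example is

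$$c_i(e)=c_i^0(e)\,(1+\delta_0\,\xi_{ie}), \tag{3}$$

where $C^0$ is any real matrix, $0<\delta_0\le1$, and the $\xi_{ie}$ are independent and uniform on $[-1,1]$. Here one may take $\phi=1/\delta_0$. Scales equal to 1 give the usual bounded-density noise of smoothed analysis, and scales in $\{0,1\}$ give its zero-preserving variant.

An algorithm runs in *smoothed polynomial time* if it never returns a wrong answer and, for every $\varepsilon\in(0,1)$, stops with probability at least $1-\varepsilon$ within time polynomial in $n$, $\phi$ and $1/\varepsilon$. The bound may not depend on the scales.

We shall need auxiliary problems which themselves depend on $C$. A *query of dimension $d$* consists of:

- a subfamily $T'\subseteq T$ given by at most two equations of the form $|t\cap Y|=z$;
- a list of $d$ pairwise disjoint, possibly empty, sets of matrix positions, called *blocks*, each lying within one row;
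- a preference on $\mathbf R^d$.

Let $y_h(t)$ be the sum of $c_i(e)$ over the positions $(i,e)$ of the $h$-th block with $e\in t$. To solve the query is to find $t\in T'$ with the least vector $y(t)$. This is a problem with $d$ linear criteria, so Section 2 applies. An empty $T'$ is detected by (E).

A *transfer* changes two weights of one row and preserves their sum. Consider a measurable rule assigning a query $\Pi(C)$ to each matrix. We call the rule *balanced* if the following holds on a set of matrices of probability one: whenever $C$ and $C'$ differ by a transfer whose two positions share a block in $\Pi(C)$ and also in $\Pi(C')$, we have $\Pi(C)=\Pi(C')$. A constant rule is balanced.

LEMMA 3.1 *Let $C$ be $\phi$-random, let (E) hold, and let $\Pi$ be a balanced rule of fixed dimension $d$. Given $C$ and $\Pi(C)$, the query can be solved in smoothed polynomial time.*

*Proof.* Let $t^*$ be optimal for the query, let $y^*=y(t^*)$, and put

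$$R=\{\emptyset,\ E,\ t^*,\ E\setminus t^*\}.$$

We shall prove that

$$\Pr(R\text{ is not a }\rho\text{-certificate})\le4d\,(mn^2)^d\phi^2\rho. \tag{4}$$

By Theorem 2.1 it then suffices to run $\mathcal A(\rho)$ for $\rho=1,\frac12,\frac14,\dots$, allowing $4dn+1$ rounds each time.

Suppose that $y(t)-\rho\sigma(t,R)\prec y^*$ for some $t\in T'$. Let $I=\{h:\sigma_h(t,R)>0\}$. For $h\in I$, let $H$ be the set of elements whose weight in block $h$ has absolute value at least $\sigma_h(t,R)$. On $H$, the set $t$ differs from all four members of $R$. Hence $t$ contains some, but not all, elements of one of the sets $H\cap t^*$ and $H\setminus t^*$. Choose $a_h\in t$ and $b_h\notin t$ in that set. With $i(h)$ denoting the row of the block, put

$$s_h=\min\{w_{i(h)}(a_h),\,w_{i(h)}(b_h)\}\ \ge\ \sigma_h(t,R).$$

Put $s_h=0$ for $h\notin I$. Then $y(t)-\rho s\prec y^*$.

There are at most $(mn^2)^d$ choices of $I$ and the triples $(i(h),a_h,b_h)$. Fix one, so that $s$ is deterministic, and write $s^{(h)}=(s_1,\dots,s_h,0,\dots,0)$. Call a solution of $T'$ a *rival* if it contains $a_h$ and omits $b_h$ for every $h\in I$. For $h\in I$ let $F_h$ be the event that both of the following hold:

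(a) the positions $(i(h),a_h)$ and $(i(h),b_h)$ lie in block $h$, and some optimal solution contains both or neither of $a_h,b_h$;

(b) some rival satisfies $y(t)-\rho s^{(h)}\prec y^*$, but no rival satisfies $y(t)-\rho s^{(h-1)}\prec y^*$.

No solution has $y(t)\prec y^*$. So a failure with the fixed choice implies one of the events $F_h$.

Discard the null set in the definition of a balanced rule. Let $C,C'\in F_h$ differ by a transfer between the two positions in (a), with the weight of $a_h$ larger by $x>0$ in $C'$. The two queries coincide, because the rule is balanced. The transfer does not change the vector of a solution containing both or neither of $a_h,b_h$. By (a), the optimal vector $y^*$ is therefore the same for $C$ and $C'$.

On the other hand, the vector of every rival increases by $x$ in coordinate $h$. If $x\ge\rho s_h$, the rival provided by (b) for $C'$ violates (b) for $C$. Consequently $F_h$ meets every line of such transfers in a set of diameter at most $\rho s_h$, measured by the weight of $a_h$.

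Let $w,w'$ be the scales of the two positions. The joint density of the two weights is at most $\phi^2/(ww')$, and their sum lies in an interval of length $2(w+w')$. Fubini's theorem gives

$$\Pr(F_h)\le\frac{\phi^2}{ww'}\cdot2(w+w')\cdot\rho\min\{w,w'\}\le4\phi^2\rho.$$

Summing over $h$ and over the choices proves (4). ■

The next lemma removes the nonlinearity of the criteria.

LEMMA 3.2 *Let $C$ be $\phi$-random and let (E) hold. A problem with Σ-MINMAX and Σ-MINMIN criteria is equivalent to a linear problem on a family $\hat T$ with $(m+1)n$ elements in its ground set. This family satisfies (E) and depends on $C$ only through the order of the weights in each row.*

*For every $\varepsilon\in(0,1)$, the probability space, apart from a set of probability at most $\varepsilon$, splits into finitely many events on which $\hat T$ is constant. Conditionally on each of them, the new matrix is $\phi'$-random, with $\phi'$ polynomial in $n$, $\phi$ and $1/\varepsilon$.*

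*Proof.* Sort row $i$ decreasingly for Σ-MINMAX and increasingly for Σ-MINMIN, breaking ties in a fixed way. Let $q_i(t)$ consist of the first $\min\{|t|,k_i\}$ elements of $t$. Replace $t$ by the disjoint union of $t,q_1(t),\dots,q_m(t)$, taken in copies $0,1,\dots,m$ of $E$. Row $i$ carries the weights $c_i$ on copy $i$ and zeros elsewhere. The criteria are now linear and have their former values.

To obtain (E), enumerate $z=|t|$ and an initial segment $P_i$ of each order. Impose $|t|=z$ and $|t\cap P_i|=\min\{z,k_i\}$. Then $q_i(t)=t\cap P_i$, so an equation on $\hat T$ becomes an equation on $T$.

Put $M=\lceil8mn^2\phi/\varepsilon\rceil$. Cut each range $[-w_i(e),w_i(e)]$ into $M$ equal intervals, and reveal which interval contains $c_i(e)$. For scale zero the interval is $\{0\}$.

If $w_i(e)\ge w_i(e')$ and $w_i(e)>0$, the two revealed intervals can meet only when $|c_i(e)-c_i(e')|\le4w_i(e)/M$. This has probability at most $8\phi/M$. So, with probability at least $1-\varepsilon/2$, the intervals determine all the orders.

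Also with probability at least $1-\varepsilon/2$, every revealed interval has probability at least $\varepsilon/(2mnM)$. Given such intervals, the entries are independent and the matrix is $\phi'$-random with $\phi'=2mnM\phi/\varepsilon$. ■

THEOREM 3.1 *Fix $m$ and $k$. Let (E) hold, let $C$ be $\phi$-random, and let each criterion be linear, Σ-MINMAX or Σ-MINMIN. For any preference $\preceq$ not depending on $C$, the $k$ first points of the front in the order $\preceq$ (all points, if there are fewer) can be found in smoothed polynomial time, together with solutions attaining them.*

*Proof.* By Lemma 3.2 we may assume that the criteria are linear. With probability one, distinct sets of positions of positive scale in a row have distinct total weights. We consider only such *generic* matrices. For them, the positions of positive scale are those of nonzero weight.

Suppose that $r^1,\dots,r^l$ have been found, where $0\le l<k$. Let $\preceq_l$ put first the vectors $y$ for which none of the inequalities $y\ge f(r^j)$, $j\le l$, holds. It puts the other vectors last, and orders each group by $\preceq$. This is a preference. Let $r^{l+1}$ be optimal for it. If $f(r^{l+1})$ is in the first group, it is the next point of the front. Otherwise the front is exhausted.

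We express this step as a query of dimension $m2^l$. Divide the positions of positive scale in each row into blocks, according to membership in $r^1,\dots,r^l$. Compare block vectors by applying $\preceq_l$ to their row sums, and break ties lexicographically.

To see that the rule is balanced, let $C$ and $C'$ differ by a transfer between positions $(i,a)$ and $(i,b)$ which share a block in both queries. Let $T^0$ be the family of solutions containing both or neither of $a,b$. For both matrices, $r^1,\dots,r^l$ belong to $T^0$. Every member of $T^0$ has the same vector under $C$ and $C'$.

Now $f(r^j)$ is the $\preceq_{j-1}$-least vector of $T^0$, so by induction on $j$ it is the same for both matrices. By genericity, this vector determines $r^j$ on all positions of positive scale. Thus the blocks and the preferences coincide. It remains to apply Lemma 3.1 $k$ times. ■

The algorithm needs to know neither the scales nor $\phi$.

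*Remark.* For $k=1$ and linear criteria one may add an arbitrary unperturbed criterion $f_0$, provided that the algorithm in (E) returns a solution of least $f_0$. The proofs of Theorem 2.1 and Lemma 3.1 apply with $g_0=f_0$ and $\sigma_0=0$. For the knapsack problem it is therefore enough to perturb either the sizes or the profits.

## 4. Stability and accuracy functions of the best solutions

In this section the criteria are linear, all weights are positive, and $\emptyset\notin T$. We recall the definitions of Libura and Nikulin (2004), with $C$ as the initial matrix.

Let $t^0$ be efficient, and let $X\subseteq E$ be a non-empty set of elements whose weights may change. The relative error of $t^0$ under a matrix $C'$ is

$$\max_{t\in T}\min_i\frac{c'_i(t^0)-c'_i(t)}{c'_i(t)}.$$

Let $q$ be the least weight of an element of $X$.

- For $0\le p<q$, the *stability function* $S_P(t^0,X,p)$ is the largest relative error when each weight on $X$ changes by at most $p$.
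- For $0\le\delta<1$, the *accuracy function* $A_P(t^0,X,\delta)$ is the largest relative error when each weight on $X$ changes by at most $\delta$ times its value.
- The *radii* $R^S_P(t^0,X)$ and $R^A_P(t^0,X)$ are the suprema of the arguments at which these functions vanish.

We use the linear case of Theorem 2.1 of Libura and Nikulin (2004):

$$S_P(t^0,X,p)=\max_{t\in T}\min_i\frac{c_i(t^0)-c_i(t)+p\,|(t\otimes t^0)\cap X|}{c_i(t)-p\,|t\cap X|}, \tag{5}$$

$$A_P(t^0,X,\delta)=\max_{t\in T}\min_i\frac{c_i(t^0)-c_i(t)+\delta\,c_i((t\otimes t^0)\cap X)}{c_i(t)-\delta\,c_i(t\cap X)}. \tag{6}$$

Indeed, $t=t^0$ gives zero, so only nonnegative ratios matter. The rows vary separately, and a nonnegative ratio is largest when the weights on $t\cap X$ are lowered and those on $(t^0\setminus t)\cap X$ are raised.

THEOREM 4.1 *Fix $m$ and $k$. Let (E) hold, let the criteria be linear, and let $C$ be $\phi$-random with positive entries. Suppose that the preference, $X$, $p$ and $\delta$ do not depend on $C$. For each of the $k$ best efficient solutions $t^0$, the numbers $A_P(t^0,X,\delta)$, $R^A_P(t^0,X)$, $R^S_P(t^0,X)$ and, when $p<q$, $S_P(t^0,X,p)$ can be calculated exactly in smoothed polynomial time.*

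*Proof.* Let $t^0=r^l$, in the notation of the preceding proof. Divide each row into blocks according to membership in $r^1,\dots,r^l$ and $X$. Consider a transfer between generic matrices whose positions share a block for both matrices. As shown above, it preserves $r^1,\dots,r^l$. It also preserves $c_i(t^0)$ and $c_i(t^0\cap X)$, which are sums over whole blocks. Hence a query with these blocks is balanced if it depends on $C$ only through these solutions and sums. We express the four quantities by such queries.

The numbers

$$\alpha_i=c_i((t\cap X)\setminus t^0),\qquad\beta_i=c_i(t\cap X\cap t^0),\qquad\gamma_i=c_i(t\setminus X)$$

are sums of coordinates of the block vector of $t$. The numerator and denominator in (6) are

$$P_i(\delta)=c_i(t^0)+\delta c_i(t^0\cap X)-(1-\delta)\alpha_i-(1+\delta)\beta_i-\gamma_i,$$

$$D_i(\delta)=(1-\delta)(\alpha_i+\beta_i)+\gamma_i.$$

Therefore $-A_P(t^0,X,\delta)$ is the minimum over $T$ of

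$$U=-\min_i\frac{\max\{P_i(\delta),0\}}{D_i(\delta)}.$$

Extend $U$ to all real block vectors by reading a fraction with $D_i\le0$ as $+\infty$. Then $U$ is nondecreasing, so it defines a preference.

The accuracy function is positive exactly when some $t$ has $P_i>0$ for all $i$. For a feasible $t$, each $P_i$ is nondecreasing in $\delta$. So $R^A_P(t^0,X)$ is the minimum over $T$ of

$$V=\inf\big(\{\delta'\in[0,1):\ P_i(\delta')>0\text{ for all }i\}\cup\{1\}\big).$$

This function is also nondecreasing in the block vector. It is easily evaluated, since the $P_i$ are affine in $\delta'$.

For (5), divide $T$ into at most $(n+1)^2$ subfamilies by fixing $u=|(t\cap X)\setminus t^0|$ and $v=|t\cap X\cap t^0|$. On each subfamily use

$$P_i(p)=c_i(t^0)-c_i(t)+p\,(u+|t^0\cap X|-v),\qquad D_i(p)=c_i(t)-p\,(u+v).$$

The same construction of $U$ gives $S_P(t^0,X,p)$. The stability radius is the smaller of $q$ and the minimum over $T$ of $\inf\{p'\ge0:P_i(p')>0\text{ for all }i\}$. On each subfamily, this infimum is again nondecreasing in the block vector.

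We have obtained polynomially many balanced rules of fixed dimension. Lemma 3.1 and a union bound finish the proof. ■

## 5. Generating a prescribed number of efficient solutions

The degree of the polynomial in Theorem 3.1 depends on $k$. If the order of generation is not prescribed, the dependence on the number of solutions can be made polynomial.

Normalize the positive scales to lie in $[2^{-L},1]$, so that $L$ is the logarithm of their spread. Until the proof of Theorem 5.1 the criteria are linear, and so $f(t)\in[-n,n]^m$.

Choose $\xi$ uniformly in $[0,4n)^m$, independently of $C$. For a vector $j$ of nonnegative integers consider the grid

$$\prod_{i=1}^m\big(\xi_i+4n2^{-j_i}\mathbf Z\big).$$

Let $\lceil y\rceil_j$ be the least grid point which is at least $y$. Let $M_j$ be the set of componentwise minimal points among $\lceil f(t)\rceil_j$, $t\in T$.

For $b\in\mathbf R^m$, let $\preceq_b$ be the preference which puts the vectors $y\le b$ first and orders each of the two groups lexicographically. Denote its optimal vector by $y^b$. If $b\in M_j$, then $\lceil y^b\rceil_j=b$.

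LEMMA 5.1 *Fix $j$, $\rho$ and a positive integer $K$. Outside an event of probability at most $(2n+1)^m mK\phi\rho$, the following holds: if $|M_j|\le K$, then for every $b\in M_j$ and every $r\in T$ with $f(r)=y^b$, the family $\{r\}$ is a $\rho$-certificate for $\preceq_b$.*

*Proof.* Say that $y$ *beats* $y'$ if $\lceil y\rceil_j\le\lceil y'\rceil_j$ and either these grid points differ or $y$ is lexicographically smaller than $y'$. Lowering $y$ preserves this relation. The vectors $y^b$, $b\in M_j$, are exactly the vectors of solutions that are beaten by no solution.

Suppose that the certificate property fails for $b$ and $r$. Then $f(t)-\rho\sigma(t,\{r\})$ beats $f(r)$ for some $t\in T$. Let $I=\{i:\sigma_i(t,\{r\})>0\}$. For $i\in I$ choose $e_i\in t\otimes r$ with $|c_i(e_i)|=\sigma_i(t,\{r\})$. Put $s_i=w_i(e_i)$ for $i\in I$, and $s_i=0$ otherwise. Then $f(t)-\rho s$ also beats $f(r)$.

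Fix $I$, the elements $e_i$, and the pattern of their membership in $r$. There are at most $(2n+1)^m$ choices. Let $T^0$ be the family of solutions with this pattern. For $i\in I$ put $x_i=-c_i(e_i)$ if the pattern contains $e_i$, and $x_i=c_i(e_i)$ otherwise.

In the first case, translate the $i$-th coordinate of all vectors, and of the grid, by $x_i$. The translated grid is again uniformly shifted and independent of $C$. Condition on this grid and on all weights other than $c_i(e_i)$, $i\in I$.

After the translation, the $i$-th coordinate of a solution is constant if the solution agrees with the pattern at $e_i$. Otherwise it is a constant plus $x_i$. Hence the set of unbeaten vectors of $T^0$ can only grow when $x$ increases. Let $\nu(x)$ be its size, which is defined for all real $x$. A failure with $|M_j|\le K$ implies

$$\nu(x-\rho s)<\nu(x)\le K,$$

because at $x-\rho s$ the solution $t$ beats $r$.

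Lower the coordinates one at a time, and consider the event that $\nu$ drops from a value at most $K$ at coordinate $i$. With the other coordinates fixed, we have a nondecreasing function of $x_i$ with nonnegative integer values. The event requires $x_i$ to lie within $\rho s_i$ above one of the at most $K$ thresholds at which this function reaches $1,\dots,K$. Its probability is at most $K\phi\rho$. Summing over $i$ and over the choices gives the bound. ■

THEOREM 5.1 *Fix $m$. Let (E) hold, let $C$ be $\phi$-random with positive scales in $[2^{-L},1]$, and let each criterion be linear, Σ-MINMAX or Σ-MINMIN. Given $N$, $L$, $\phi$ and $\varepsilon$, a randomized algorithm runs in time polynomial in $n,N,L,\phi,1/\varepsilon$ and returns only efficient solutions. With probability at least $1-\varepsilon$, they attain $N$ distinct points of the front, or the whole front if it has fewer points.*

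*Proof.* By Lemma 3.2 it suffices to treat linear criteria. Put

$$J=\lceil L+2n+\log_2(16mn\phi/\varepsilon)\rceil,\qquad K=(2N)^m,$$

$$\rho=\frac{\varepsilon}{2(J+1)^m(2n+1)^m mK\phi}.$$

The algorithm keeps the set $Y$ of vectors found so far, and stops when $|Y|=N$. It visits $j\in\{0,\dots,J\}^m$ in order of increasing coordinate sum. At each $j$ it forms sets $B_1,\dots,B_m$ of at most $2N$ numbers each.

- If $j_i=0$, then $B_i$ consists of the at most two values obtained by rounding points of $[-n,n]$ up to level 0 of the grid.
- If $j_i>0$, then for each $y\in Y$ round $y_i$ up to level $j_i-1$, obtaining $z$, and include $z$ and $z-4n2^{-j_i}$ in $B_i$.

For every $b\in B_1\times\dots\times B_m$ it runs $\mathcal A(\rho)$ with the preference $\preceq_b$ for at most $mn+1$ rounds, and records any returned solution. The time bound and the efficiency of these solutions follow from Theorem 2.1.

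With probability at least $1-\varepsilon/2$, the conclusion of Lemma 5.1 holds for all $j$. On this event we prove by induction that, unless the algorithm has stopped, $Y$ contains all $y^b$, $b\in M_j$, after $j$ is visited.

Let $b\in M_j$. If $j_i=0$, then clearly $b_i\in B_i$. Otherwise let $j'$ be $j$ with $j_i$ lowered by one, and put $b'=\lceil b\rceil_{j'}$. Choose $b''\in M_{j'}$ with $b''\le b'$.

If $b''_i<b'_i$, then $b''_i<b_i$. In that case $\lceil y^{b''}\rceil_j\le b''\le b$ with $b''\ne b$, contradicting the minimality of $b$. Thus $b''_i=b'_i$. By induction $y^{b''}\in Y$, and so $b_i\in B_i$.

We conclude that $M_j\subseteq B_1\times\dots\times B_m$, and in particular $|M_j|\le K$. By Lemma 5.1 and Theorem 2.1, every $y^b$ with $b\in M_j$ is found. This completes the induction.

Finally, two sets that differ on a position of positive scale in row $i$ have $c_i$-values within $4n2^{-J}$ of each other with probability at most $8n2^{-J}\phi2^L$. There are at most $m4^n$ such comparisons. So with probability at least $1-\varepsilon/2$ the finest grid preserves all strict inequalities between criterion values. For this grid the vectors $y^b$, $b\in M_j$, form the whole front. ■

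## 6. Examples

All three examples use the perturbations (3) with $\delta_0\le\frac12$.

**Example 6.1 (the front may stay exponential).** Let $E=\{a_1,b_1,\dots,a_s,b_s\}$, and let a feasible solution contain exactly one element of each pair. Put $c^0_1(a_l)=c^0_2(b_l)=4^l$, and let the other weights be zero. We have

$$\tfrac12\,4^l>\tfrac32\sum_{1\le h<l}4^h. \tag{7}$$

So the last pair on which two solutions differ decides both comparisons, in opposite directions. All $2^s$ solutions are efficient, with distinct vectors, for every outcome of the perturbation.

**Example 6.2 (condition (E) is necessary).** The argument follows Beier and Vöcking (2006). Given integers $a(e)$ with $|a(e)|\le M$ and a target $z$, perturb the two rows $a$ and $-a$ with $\delta_0=1/(4nM)$. Every criterion value moves by at most $\frac14$. Hence the budgets

$$c_1(t)\le z+\tfrac12,\qquad c_2(t)\le-z+\tfrac12$$

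hold exactly when $\sum_{e\in t}a(e)=z$. These budgets do not depend on the perturbation, and $\phi=4nM$. Thus the conclusion of Theorem 3.1 for $m=2$ and $k=1$ already gives a randomized algorithm for (E), in the same model of computation.

**Example 6.3 (the preference cannot depend freely on the errors).** Take a subset sum instance with positive integers $a_1,\dots,a_s$ and target $z$. Let $H$ be the least integer with $4sa_l\le2^H$ for all $l$.

For each item $l$ and each $h=0,\dots,H$, create six *digits* of initial weight $2^h$ in row 1 and six digits of initial weight $-2^h$ in row 2. Give each digit its own *marker*. The $v$-th marker has initial weights $4^v$ in row 3 and $-4^v$ in row 4. All other weights are zero.

A feasible solution is specified by a set $Z$ of markers and a set $I$ of items. It consists of $Z$ and of those digits of items in $I$ whose markers lie in $Z$. Dynamic programming over the items gives (E).

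Let $C$ be any outcome of the perturbation. For each item $l$ and each of rows 1 and 2, scan the digits by decreasing $h$. Take a digit whenever the total absolute weight taken stays at most $4sa_l$. Before level $h$ the deficit is below $3\cdot2^h$, so one of the six digits is refused, and afterwards the deficit is below $\frac32\,2^h$. The final deficit is thus below $\frac32$. Let $Z^*$ be the set of markers of the digits taken.

By (7), the budgets $c_3(t)\le c_3(Z^*)$ and $c_4(t)\le c_4(Z^*)$ force $Z=Z^*$. The further budgets

$$c_1(t)\le4sz,\qquad c_2(t)\le-4sz+2s$$

then hold exactly when $\sum_{l\in I}a_l=z$. So feasibility with four budgets chosen after seeing $C$ is NP-hard, whatever the outcome of the perturbation. With budgets chosen beforehand, Theorem 3.1 applies to the same family.

## 7. Conclusions

For a fixed number of criteria, random relative errors make exact multicriteria optimization tractable whenever the exact version of the problem is pseudopolynomial. Under absolute errors this can be explained by a small Pareto front. Under relative errors the front may be huge. The explanation is instead a certificate of four sets, and a procedure that succeeds whenever a small certificate exists. For positive linear criteria the same mechanism gives the exact stability and accuracy characteristics of the best efficient solutions, so that they can be compared by robustness.

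The polynomials have high degree, and we make no claim of practical efficiency. The general traveling salesman problem is not covered, since it fails (E) unless P = NP. We do not know whether the $k$ best efficient solutions can be found in time polynomial in $k$ as well. We also leave open the extension of Theorem 4.1 to nonlinear Σ-MINMAX and Σ-MINMIN criteria.
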